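# Event-Triggered Distributed Optimization over Directed Networks with Inexact Out-Degrees: Fundamental Limits and a Near-Optimal Nonsingular Estimator

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the minimization of a sum of smooth, strongly convex costs by deterministic anonymous agents on a fixed strongly connected digraph, when each agent knows only an interval containing its out-degree. The objectives that the agents cannot tell apart are described by an explicit polytope. It gives a lower bound on the worst-case error of every algorithm over indistinguishable networks of arbitrary size. An event-triggered algorithm with one scalar estimator per agent, no inverse operation and no network-dependent tuning comes within a factor of two of this bound on every network. For relative uncertainty $\delta$, the optimal error for the worst costs is of order $\delta\tau$ whenever $\delta\tau\le1/4$, where $\tau$ is the Cesàro mixing time of the digraph. Among algorithms that receive weighted sums of broadcasts, all those that are exact for correct out-degrees on networks of every size have the same bias under suitable incorrect ones. Finally, if only networks with at most $\bar N$ agents and link weights at least one must be served, the interval length at which exact optimization from such sums becomes impossible is of order $\bar N^{-2}$.**

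## I. INTRODUCTION

In a distributed optimization problem (DOP), agents minimize the sum of their private costs by communicating with their neighbors. The basic algorithms combine a consensus term with a gradient term [1], and their continuous-time versions have been extended to weight-balanced digraphs [2].

On an unbalanced digraph, such algorithms give the costs unequal weights. One remedy numbers the agents and estimates these weights [3]. Another lets each agent use its out-degree. Push-sum methods [4], [5] then divide by an estimate of the Perron vector, whose entries can be exponentially small, whereas the balancing method of [6] multiplies by it. Xian et al. [7] proposed an event-triggered distributed optimization algorithm (ETDOA) of the multiplicative type, whose scalar "nonsingular" estimator needs neither division nor numbering.

The second remedy assumes exact out-degrees, although a broadcasting agent cannot observe who hears it. The known limits concern exact computation. Using the symmetry arguments of [8], Hendrickx and Tsitsiklis [9] showed that an uncertainty of one in the out-degree already prevents anonymous agents from computing an average. With exact out-degrees, a balance equation determines the proportions of the different types of agents [10], [11]. Quantitative results concern particular iterations, such as push-sum with lost messages [12] and perturbed Markov chains [13], [14].

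These works do not determine how much error is unavoidable on a given network, whether a simple algorithm attains it, or whether removing the division removes the ill-conditioning. This paper answers these questions for deterministic anonymous agents on fixed digraphs. Its contributions are as follows.

First, the unavoidable error is determined within a factor of two for every network, every family of smooth, strongly convex costs and every choice of intervals (Lemma 1 and Theorem 1). The error is measured over all networks, of any size, that replicate the given one. The lower bound allows unlimited memory and communication. The upper bound is attained by an ETDOA with a saturated scalar estimator.

Second, the condition number of the problem is identified as the Cesàro mixing time (Theorem 2). The skewness of the Perron vector, which enters known complexity bounds [15], does not appear. This sensitivity is shared by all algorithms that receive weighted sums and are exact on networks of every size (Corollary 1). On one path of 107 agents, two out-degree errors below $2^{-53}$ move the limit of every such algorithm by more than $1/3$.

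Third, a bound $\bar N$ on the network size changes the answer. For weighted-sum reception with link weights at least one, exact optimization is possible with intervals of length $\bar N^{-2}$. It is impossible with intervals of length $256\bar N^{-2}$ once $\bar N\ge16$ (Theorem 3).

Several tools are classical. Replicas are graph fibrations [8], and the factor two is the usual one for interpolatory algorithms [16]. The estimator is a saturating cooperative system [17]. The upper bound in Theorem 2 is a perturbation argument in the spirit of [14].

Section II states the problem and the lower bound. Section III presents the ETDOA, and Section IV determines the accuracy required of the out-degrees. Section V gives examples, and Section VI concludes.

*Notations:* $\mathbf 1$ is the all-ones vector, and vector inequalities are componentwise. $\|\cdot\|$ is the Euclidean norm unless stated otherwise, and $\operatorname{osc}v=\max_iv_i-\min_iv_i$. The positive constants $c$ and $C$, and those in $O(\cdot)$, may depend on the instance but not on time.

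## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Graph theory

There are $N\ge2$ agents. The weight $a_{ij}\ge0$ is positive when agent $i$ hears agent $j$, and $a_{ii}=0$. Put $A=[a_{ij}]$, $d_j^{out}=\sum_ia_{ij}$ and $D=\operatorname{diag}(d_j^{out})$.

*Assumption 1:* The digraph is fixed and strongly connected.

By the Perron–Frobenius theorem, $A\phi=D\phi$ for some $\phi>0$. Let $P_{ji}=a_{ij}/d_j^{out}$ be the transition matrix of the random walk along the links, and let $\bar P_T=\frac1T\sum_{s=0}^{T-1}P^s$. The *Cesàro mixing time* (see [18]) is

$$\tau=\min\Big\{T\ge1:\ \max_{j,k}\|\bar P_T(j,\cdot)-\bar P_T(k,\cdot)\|_{TV}\le\tfrac12\Big\}.$$

It satisfies $2\le\tau<\infty$.

*Assumption 2:* Agent $i$ knows numbers $0<d_i^-\le d_i^{out}\le d_i^+$. These numbers and the weights are rational.

### B. Problem statement

The agents seek

$$x^*=\arg\min_{x\in\mathbb R^n}\sum_{i=1}^Nh_i(x).\tag{1}$$

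*Assumption 3:* Each $h_i$ is $\mu$-strongly convex and has a globally Lipschitz gradient.

An *instance* is a network with costs, intervals and initial states that satisfies Assumptions 1–3. The *local data* of an agent are its cost, its interval and its initial state. Different agents may have the same local data.

An *algorithm* is a deterministic causal rule common to all agents. From the time, the local data and the signals received, it produces a broadcast $u_i(t)$ and an estimate $x_i(t)$. It must have a unique execution on every weighted digraph. Its memory, message dimension and triggering rule are unrestricted. Two reception models are considered.

- *Sum reception:* agent $i$ observes $\sum_ja_{ij}u_j(t)$.
- *Link reception:* all weights are 0 or 1, the interval endpoints are integers, and each incoming signal is observed on a separate port.

A *replica* of an instance is another instance whose agents are copies of the original agents, with the same local data. Under sum reception, every copy of $i$ must receive total weight $a_{ij}$ from the copies of $j$. Under link reception, it must have the same ports as $i$, each fed by a copy of the original sender. An instance is a replica of itself.

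The error of an algorithm at an instance is defined as

$$E=\sup_{\text{replicas}}\ \limsup_{t\to\infty}\ \max_v\|x_v(t)-x^*_{\rm replica}\|.$$

The objective is to make $E$ as small as possible at every instance with a single algorithm.

Define the polytope

$$\mathcal W=\Big\{w\ge0:\ \mathbf 1^Tw=1,\quad d_j^-w_j\le\sum_iw_ia_{ij}\le d_j^+w_j\ \text{ for all }j\Big\}.\tag{2}$$

It contains $\mathbf 1/N$. All its points are positive, because $w_j=0$ forces $w_i=0$ for every out-neighbor $i$ of $j$. Let

$$x_w=\arg\min_x\sum_iw_ih_i(x),\qquad R=\min_z\max_{w\in\mathcal W}\|z-x_w\|.\tag{3}$$

By strong convexity, $x_w$ is continuous in $w$.

*Lemma 1:* In either reception model, the vectors of proportions of copies in the replicas are exactly the rational points of $\mathcal W$. Under any algorithm, each copy follows the trajectory of its original. Consequently, every algorithm has $E\ge R$.

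***Proof*:** Suppose that a replica has $m_i$ copies of agent $i$. The out-degrees of the copies of $j$ add up to $\sum_im_ia_{ij}$, and each lies in $[d_j^-,d_j^+]$. Hence the proportions belong to $\mathcal W$.

Conversely, let $m$ be an integer vector proportional to a rational point of $\mathcal W$. Under sum reception, join every copy of $j$ to every copy of $i$ with weight $a_{ij}/m_j$. This digraph is strongly connected, and each copy of $j$ has out-degree

$$\sum_im_ia_{ij}/m_j\in[d_j^-,d_j^+].\tag{4}$$

Under link reception, $\sum_im_ia_{ij}$ ports must be fed by $m_j$ copies of $j$. Since the endpoints are integers, the ports can be assigned so that each copy feeds between $d_j^-$ and $d_j^+$ of them. Choose such an assignment with the fewest strongly connected components.

If there is more than one component, take a source component $U$ and a different sink component $U'$. Every out-degree is positive, so $U'$ contains a link $p'\to q'$, say from a copy of $j$ to a copy of $i$. Since $U$ is closed under taking in-neighbors, it contains a copy $q$ of $i$ and the copy $p$ of $j$ that feeds $q$.

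Replace these two links by $p\to q'$ and $p'\to q$. This preserves the degrees and the types of the senders on all ports. Within $U$, the vertex $q$ still reaches every vertex, and every vertex still reaches $p$. The same holds in $U'$. Thus $U\cup U'$ becomes strongly connected, while the other components remain so. This contradicts minimality.

Now give every copy the trajectory of its original. Each copy then receives exactly what its original receives. By uniqueness, this is the execution on the replica.

A replica with proportions $w$ has minimizer $x_w$, and rational points are dense in the rational polytope $\mathcal W$. Given $\varepsilon>0$, choose finitely many replicas whose minimizers form an $\varepsilon$-net of $\{x_w:w\in\mathcal W\}$. At each time, one of these minimizers is at distance at least $R-\varepsilon$ from $x_1(t)$. One of them therefore has this property at arbitrarily large times. ∎

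*Remark 1:* Under link reception the replicas are simple unweighted digraphs, so Lemma 1 quantifies the impossibility result of [9] for each network. It does not cover randomized algorithms, guaranteed distinct labels or a known bound on $N$. The last case is treated in Theorem 3.

## III. ETDOA WITH INEXACT OUT-DEGREES

Let $\operatorname{sat}(s)=\min\{1,\max\{0,s\}\}$, and define

$$\rho_i(s)=d_i^-+(d_i^+-d_i^-)\operatorname{sat}(s-1).$$

Fix any $\beta\in(0,1)$, and put $\alpha(t)=(2+t)^{-\beta}$ and $\sigma(t)=(2+t)^{-2}$. The proposed ETDOA is

$$\dot x_i=-\alpha(t)\nabla h_i(x_i)+\sum_ja_{ij}\tilde\gamma_j(\tilde x_j-\tilde x_i),\tag{5a}$$

$$\dot\gamma_i=-\rho_i(\gamma_i)\gamma_i+\sum_ja_{ij}\tilde\gamma_j,\tag{5b}$$

where $x_i(0)$ and $\gamma_i(0)>0$ are arbitrary. Here $\tilde x_i$ and $\tilde\gamma_i$ are the values at the latest triggering instant of agent $i$. These instants are $t_0^i=0$ and

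$$t_{k+1}^i=\inf\big\{t>t_k^i:\ \|\tilde x_i-x_i\|\ge\alpha(t)\ \text{ or }\ |\tilde\gamma_i-\gamma_i|\ge\sigma(t)\gamma_i\big\}.\tag{6}$$

Agent $i$ broadcasts $(\tilde\gamma_i,\tilde\gamma_i\tilde x_i)$, so the algorithm can be run in either reception model.

*Remark 2:* If incorrect out-degrees $\hat D$ are inserted in the linear estimator of [7], the dominant eigenvalue of $A-\hat D$ is in general nonzero. The underlying linear dynamics then vanish or diverge exponentially. In (5b), a small estimator uses the lower end of its interval and a large one uses the upper end. The next lemma shows that this feedback finds effective out-degrees that balance the network with weights from $\mathcal W$.

*Lemma 2:* Under Assumptions 1–3, the solution of (5)–(6) exists for all $t\ge0$ without Zeno behavior, and $\gamma$ stays in a compact subset of $(0,\infty)^N$. There are $\gamma^*>0$ and $w\in\mathcal W$ such that

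$$\|\dot\gamma\|=O(\sigma),\qquad\|\tilde\gamma-\gamma^*\|=O\big((2+t)^{-1}\big),$$

and the digraph with weights $w_ia_{ij}\gamma_j^*$ is balanced.

***Proof*:** *Bounds.* Put $\psi_i(s)=\rho_i(s)s$. By (6),

$$(1-\sigma)A\gamma-\psi(\gamma)\le\dot\gamma\le(1+\sigma)A\gamma-\psi(\gamma).$$

Both bounding fields are locally Lipschitz and cooperative: component $i$ is nondecreasing in $\gamma_j$ for $j\ne i$. For such fields, a subsolution that starts below a supersolution stays below it [17].

Let $K=\max_id_i^{out}$. Choose $\varepsilon>0$ so small that $\varepsilon\phi\le\gamma(0)\le\phi/\varepsilon$, $\varepsilon\phi\le\mathbf 1$ and $\phi/\varepsilon\ge2\cdot\mathbf 1$. Since $A\phi=D\phi$ and $d_i^-\le d_i^{out}\le d_i^+$, comparison gives

$$\varepsilon\phi\,e^{-K\int_0^t\sigma}\le\gamma(t)\le\varepsilon^{-1}\phi\,e^{K\int_0^t\sigma}.$$

The integrals are bounded, which proves the compactness claim.

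The right-hand side of (5a) then grows at most linearly in $x$. On a bounded time interval, all derivatives are therefore bounded and both thresholds are bounded away from zero. Only finitely many events occur there, and the solution is global.

*An equilibrium.* Let $F(\gamma)=A\gamma-\psi(\gamma)$. On the box $[\varepsilon\phi,\phi/\varepsilon]$, the component $F_i$ is nonnegative on the $i$-th lower face and nonpositive on the $i$-th upper face. The Poincaré–Miranda theorem gives $\eta>0$ with $F(\eta)=0$.

Thus $A-\operatorname{diag}(\rho_i(\eta_i))$ has a positive right null vector. By the Perron–Frobenius theorem, it also has a positive left null vector $w$ with $\mathbf 1^Tw=1$. In other words,

$$\sum_ja_{ij}\eta_j=\rho_i(\eta_i)\eta_i,\qquad\sum_iw_ia_{ij}=\rho_j(\eta_j)w_j.\tag{7}$$

The second identity shows that $w\in\mathcal W$. Together, the two show that the weights $b_{ij}=w_ia_{ij}\eta_j$ are balanced.

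*Convergence.* The set

$$S=\{s>0:\ \rho_i(s\eta_i)=\rho_i(\eta_i)\text{ for all }i\}$$

is an interval containing 1 and is closed in $(0,\infty)$. For $s\in S$, we have $F(s\eta)=0$.

Put $y_i=\gamma_i/\eta_i$, $\pi_i=w_i\eta_i$ and $q_i(y)=(\rho_i(\eta_iy)-\rho_i(\eta_i))y$. By (7),

$$\pi_i\dot y_i=\sum_jb_{ij}(y_j-y_i)-\pi_iq_i(y_i)+O(\sigma).$$

Let $\bar y$ be the $\pi$-weighted mean of $y$, and let $s$ be the point of $S$ nearest to $\bar y$. The function $V=\frac12\sum_i\pi_i(y_i-s)^2$ is half the squared weighted distance from $y$ to the convex set $S\mathbf 1$. It is therefore continuously differentiable in $y$, and

$$\dot V\le-\frac12\sum_{i,j}b_{ij}(y_i-y_j)^2-\sum_i\pi_i(y_i-s)q_i(y_i)+C\sigma\sqrt V.\tag{8}$$

Each product $(y_i-s)q_i(y_i)$ is nonnegative, because $\rho_i$ is nondecreasing and $s\in S$. By connectivity, the first sum is at least $c\sum_i(y_i-\bar y)^2$.

It remains to control $\bar y-s$. If $\bar y>s$, then $s=\max S$. Some piecewise linear function $\rho_k$ then has positive slope immediately to the right of $s\eta_k$. On the compact range of $y_k$, this gives

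$$(y_k-s)q_k(y_k)\ge c\big((y_k-s)^+\big)^2.$$

Also, $\bar y-s\le(y_k-s)^++|y_k-\bar y|$. Hence the two sums in (8) together control $(\bar y-s)^2$. The case $\bar y<s$ is symmetric, since $y$ is bounded away from zero.

It follows that $\dot V\le-cV+C\sigma\sqrt V$, and so $\sqrt V=O(\sigma)$. Since $F$ is locally Lipschitz and vanishes on $S\eta$, we obtain $\|\dot\gamma\|=O(\sigma)$. Integration shows that $\gamma$ converges to a positive multiple $\gamma^*$ of $\eta$ at the stated rate. By (6), so does $\tilde\gamma$. ∎

*Theorem 1:* Under Assumptions 1–3, the ETDOA (5)–(6) has the following properties.

1. There is $w\in\mathcal W$ such that $\|x_i(t)-x_w\|=O(t^{-\beta})$ for every agent.
2. The inter-event times of each agent have a positive lower bound, which depends on the instance.
3. At every instance, $E\le2R$. Hence its error is at most twice that of any algorithm, in either reception model.

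***Proof*:** Part A derives the third statement from the first. Part B proves the first two.

### A. Optimality analysis

By Lemma 1, the agents of every replica converge to the same point $x_w$. The minimizer of the replica is $x_{w'}$ for some $w'\in\mathcal W$. If $z$ attains the minimum in (3), then

$$\|x_w-x_{w'}\|\le\|x_w-z\|+\|z-x_{w'}\|\le2R.$$

Every algorithm has $E\ge R$, again by Lemma 1.

### B. Convergence analysis

Take $w$ and $\gamma^*$ from Lemma 2. For stacked vectors, use the inner product $\langle u,v\rangle=\sum_iw_iu_i^Tv_i$ and its norm. Define

$$(L_*z)_i=\sum_ja_{ij}\gamma_j^*(z_i-z_j),\qquad(\Delta(t)z)_i=\sum_ja_{ij}(\tilde\gamma_j-\gamma_j^*)(z_i-z_j).$$

Both operators annihilate consensus vectors, and $\|\Delta\|=O((2+t)^{-1})$.

Put $\xi_i=x_i-x_w$, $\bar\xi=\sum_iw_i\xi_i$, $\xi_i^\perp=\xi_i-\bar\xi$ and $e=\tilde x-x$. Then $\|e\|\le\alpha$ and

$$\dot\xi=-\alpha\nabla h(x)-(L_*+\Delta)(\xi^\perp+e),\tag{9}$$

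where $\nabla h(x)$ stacks the local gradients. By balance, $L_*z$ has zero $w$-mean for every $z$, and $\langle\xi^\perp,L_*\xi^\perp\rangle\ge c\|\xi^\perp\|^2$. The vector of gradients $\nabla h_i(x_w)$ also has zero $w$-mean. Strong convexity and Young's inequality now give

$$\begin{aligned}\tfrac12\tfrac d{dt}\|\xi\|^2&\le-\mu\alpha\|\xi\|^2-c\|\xi^\perp\|^2+C\alpha\|\xi^\perp\|+\|\Delta\|\,\|\xi\|\,(\|\xi^\perp\|+\alpha)\\&\le-(\mu\alpha-C\|\Delta\|^2)\|\xi\|^2+C\alpha^2.\end{aligned}$$

Since $\|\Delta\|^2=o(\alpha)$, the vector $\xi$ is bounded, and so is $\nabla h(x)$. Taking the inner product of (9) with $\xi^\perp$ yields

$$\tfrac12\tfrac d{dt}\|\xi^\perp\|^2\le-(c-\|\Delta\|)\|\xi^\perp\|^2+C\alpha\|\xi^\perp\|.$$

Hence $\|\xi^\perp\|=O(\alpha)$, and (9) gives $\|\dot x\|=O(\alpha)$.

Next, take the $w$-mean of (9). The gradients are Lipschitz and $\|\Delta\|=O(\alpha)$, so

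$$\dot{\bar\xi}=-\alpha\sum_iw_i\nabla h_i(x_w+\bar\xi)+O(\alpha^2).$$

The upper right derivative of $\|\bar\xi\|$ is thus at most $-\mu\alpha\|\bar\xi\|+C\alpha^2$. Since $\dot\alpha=o(\alpha^2)$, a sufficiently large multiple of $\alpha$ is eventually a supersolution. This proves the first statement.

Finally, after an event at time $t_k$, the two measurement errors grow at rates at most $C\alpha(t_k)$ and $C\sigma(t_k)$. On $[t_k,t_k+1]$, their thresholds are at least $c\alpha(t_k)$ and $c\sigma(t_k)$. The next event of that agent therefore occurs no earlier than $t_k+\min\{1,c/C\}$. ∎

*Remark 3:* Suppose that all agents but one know their out-degrees exactly. Each $w\in\mathcal W$ then satisfies $(Pw)_j=w_j$ except at one vertex, so it is constant by the maximum principle. The ETDOA is therefore exact, however wide the remaining interval is.

## IV. REQUIRED ACCURACY OF THE OUT-DEGREES

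The next theorem expresses the limit in terms of the digraph. Let

$$\zeta=\frac1N\sum_i\|\nabla h_i(x^*)\|$$

measure the disagreement among the costs.

*Theorem 2:* Let Assumptions 1–3 hold, and let $\delta\in(0,1)$ be rational.

1. Suppose that each interval is contained in $[(1-\delta)d_i^{out},(1+\delta)d_i^{out}]$ and that $\delta\tau\le1/4$. Then every $w\in\mathcal W$, and in particular the one selected by the ETDOA, satisfies
$$\|x_w-x^*\|\le2\delta\tau\,\zeta/\mu.$$
2. Suppose that each interval equals $[(1-\delta)d_i^{out},(1+\delta)d_i^{out}]$. Then, for any $\mu,\zeta>0$, there are quadratic costs with these parameters for which
$$R\ge\tfrac1{16}\min\{4,\delta\tau\}\,\zeta/\mu.$$

***Proof*:** For the intervals in the second statement, the constraints in (2) read

$$|(Pw)_j-w_j|\le\delta w_j\quad\text{for all }j.\tag{10}$$

For smaller intervals, they imply (10).

To prove the first statement, note that $P$ does not increase the maximum norm. Thus (10) gives $\|w-P^sw\|_\infty\le s\delta\max_iw_i$, and so

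$$\|w-\bar P_\tau w\|_\infty\le\tfrac12\delta\tau\max_iw_i.$$

By the definition of $\tau$, we have $\operatorname{osc}(\bar P_\tau w)\le\frac12\operatorname{osc}w$. Therefore

$$\operatorname{osc}w\le2\delta\tau\max_iw_i\le2\delta\tau\,(1/N+\operatorname{osc}w),$$

which gives $\operatorname{osc}w\le4\delta\tau/N$. The gradients at $x^*$ sum to zero, so a constant may be subtracted from $w$ in the following sum:

$$\mu\|x_w-x^*\|\le\Big\|\sum_iw_i\nabla h_i(x^*)\Big\|\le\tfrac12N\zeta\operatorname{osc}w\le2\delta\tau\zeta.$$

For the second statement, put $T=\tau-1\ge1$. By the minimality of $\tau$, there are agents $j,k$ and a vector $f\in\{-1,1\}^N$ such that $v=\bar P_Tf$ satisfies $v_j-v_k>1$. Moreover, $\|v\|_\infty\le1$, and telescoping gives

$$\|Pv-v\|_\infty\le2/T\le4/\tau.$$

Let $s=\min\{1/2,\delta\tau/8\}$. The vectors $\mathbf 1\pm sv$ have entries at least $1/2$, and $P$ changes each entry by at most $\delta/2$. They satisfy (10), so their normalizations $w^\pm$ are rational points of $\mathcal W$.

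Fix a unit vector $\nu$ and take $h_i(x)=\frac\mu2\|x-c_i\nu\|^2$, where $c_j=-c_k=N\zeta/(2\mu)$ and all other $c_i$ vanish. Then $x^*=0$, and the disagreement equals $\zeta$. With $\bar v=\frac1N\sum_iv_i$,

$$x_{w^\pm}=\pm\frac{s\zeta(v_j-v_k)}{2\mu(1\pm s\bar v)}\,\nu.\tag{11}$$

These two points are at least $s\zeta/\mu$ apart. Hence $R\ge s\zeta/(2\mu)$. ∎

Many algorithms take a single reported out-degree $\hat d_i$ and treat it as correct. Call such an algorithm *exact* if, under sum reception, it converges to $x^*$ on every instance with correct reports. The next result describes its error on the given network itself, whose costs may all be distinct.

*Corollary 1:* Consider a network and costs as in Assumptions 1–3, and any positive rational vector $w$ with $\mathbf 1^Tw=1$. Under the reports

$$\hat d_j=\sum_iw_ia_{ij}/w_j,\tag{12}$$

every exact algorithm converges to $x_w$. In particular, for each network and each rational $\delta\in(0,1)$, there are quadratic costs and reports with $|\hat d_j-d_j^{out}|\le\delta d_j^{out}$ for which every exact algorithm has bias at least $\frac1{16}\min\{4,\delta\tau\}\zeta/\mu$.

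***Proof*:** Apply the sum-reception construction of Lemma 1 with $m$ proportional to $w$. By (4), the reports (12) are correct in the enlarged network, so the algorithm converges there to $x_w$. The trajectories in the two networks coincide. For the last statement, use whichever of $w^\pm$ gives the larger norm in (11). ∎

The enlarged network can be much larger than the original. If only small networks must be served, the integrality of the numbers of copies can be exploited.

*Theorem 3:* Under sum reception, consider the instances with at most $\bar N$ agents, all nonzero weights at least one, and all intervals of length at most $\ell$.

1. If $\ell\le\bar N^{-2}$, some algorithm converges to $x^*$ on all these instances.
2. If $\bar N\ge16$ and $\ell\ge256\bar N^{-2}$, no algorithm does.

***Proof*:** For the first statement, let the agents operate in rounds. They can compute the OR of their private bits in $\bar N$ rounds: an agent broadcasts 1 once its own bit is 1 or it has received a positive sum. If each agent holds a finite string, they can then learn the set of distinct strings by querying prefixes. Related uses of one-bit communication appear in [19].

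At iteration $k\ge1$, the agents share a point $z_k$, with $z_1=0$. Each forms a string from its interval and a rational vector within $1/k$ of $\nabla h_i(z_k)$. Agents with equal strings form a class.

The classes broadcast 1 in turn, and each agent appends the rational sums it receives to its string. This is repeated until no class splits. All agents then know the interval and the rounded gradient of each class. They also know the total weight $M_{ij}$ that each member of class $i$ receives from class $j$.

The true class sizes $m_i$ satisfy

$$\sum_iM_{ij}m_i/m_j\in[d_j^-,d_j^+]\quad\text{for all }j,\qquad\sum_im_i\le\bar N.\tag{13}$$

Every positive integer solution $m'$ of (13) is proportional to $m$. Otherwise, by strong connectivity, some class $j$ maximizing $m'_j/m_j$ would feed a class with a strictly smaller ratio. In

$$\sum_iM_{ij}\Big(\frac{m_i}{m_j}-\frac{m_i'}{m_j'}\Big),$$

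all terms would be nonnegative. One would be at least $1/(m_jm'_j)>\bar N^{-2}$, since each nonzero $M_{ij}$ is at least one. By (13), however, the sum is at most $\ell$.

The agents can therefore find the class proportions by exhaustive search and compute the mean $g_k$ of the rounded gradients. They set $z_{k+1}=z_k-g_k/k$. For large $k$,

$$\|z_{k+1}-x^*\|\le(1-\mu/k)\|z_k-x^*\|+k^{-2},$$

so $z_k\to x^*$.

For the second statement, let $k=2l\ge4$. Define a $(k+1)\times k$ matrix $B$, with columns indexed modulo $k$, as follows. For $r=0,\dots,k-1$, row $r$ has the entry

$$p_r=2+4(r\bmod l)/l$$

in column $r$, and the entry $8-p_r$ in column $r+1$. The last row has the entry 4 in columns $0$ and $l$. All other entries vanish. The nonzero entries lie in $[2,6]$, every row sums to 8, and every column sums to $8(k+1)/k$.

Form a network $G_k$ with $k$ agents of a first type and $k+1$ agents of a second type. The links from the first type to the second have weights $B$. The links in the opposite direction have weights $\frac k{k+1}B^T$.

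This network is strongly connected, its nonzero weights exceed one, and every agent receives total weight 8 from the other type. The out-degrees of the two types are $8(k+1)/k$ and $8k/(k+1)$. Each changes by at most $16/k^2$ when $k$ is replaced by $k+2$.

Take the largest even $k$ with $2k+5\le\bar N$. Then $k\ge\bar N/4$, so $16/k^2\le\ell$, and each type can be given the same interval in $G_k$ and $G_{k+2}$. Give the two types the costs $\frac12\|x\|^2$ and $\frac12\|x-\nu\|^2$, where $\|\nu\|=1$, and a common initial state.

As in Lemma 1, each type has the same trajectory in both networks. The minimizers are $\frac{k+1}{2k+1}\nu$ and $\frac{k+3}{2k+5}\nu$, so the algorithm fails on at least one of them. ∎

*Remark 4:* The algorithm in Theorem 3 only establishes what is possible. Unlike (5), it uses growing memory and exhaustive search.

## V. EXAMPLES

Both examples are evaluated in closed form. Paths with drift are familiar sources of slow consensus [20].

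*Example 1:* Place agents $-m,\dots,m$ on a path, with $m\ge4$. Links directed away from the center have weight 2, and links directed toward it have weight 1. Let $h_j(x)=\frac12(x-\operatorname{sgn}j)^2$, so that $x^*=0$, and take

$$w_j\ \propto\ 1+\tfrac12(1-2^{-|j|})\operatorname{sgn}j.$$

Substitution in (12) gives the correct out-degree at every agent except the two ends, where the errors are smaller than $2^{-m}$. By Corollary 1, every exact algorithm converges under these reports to

$$x_w=\frac{m-1+2^{-m}}{2m+1}>\frac13.$$

For $m=53$, there are 107 agents and the two errors are smaller than $2^{-53}$. Avoiding division does not change this conclusion. In contrast, the algorithm of Theorem 3 with $\bar N=107$ solves this instance exactly from intervals of length $8\times10^{-5}$.

*Example 2:* Place agents $0,\dots,N-1$ on a path, with weight 2 toward agent 0 and weight 1 away from it. Then $\phi_j\propto2^{-j}$, so division by the Perron vector is exponentially large.

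The random walk has drift at least $1/3$ toward agent 0, so it reaches that agent in expected time at most $3N$. Comparing occupation measures before and after a shift by this hitting time gives

$$\|\bar P_T(j,\cdot)-\bar P_T(0,\cdot)\|_{TV}\le3N/T,$$

and hence $\tau\le12N$. By Theorem 2, the ETDOA has limiting error at most $24N\delta\zeta/\mu$ whenever $\delta\le1/(48N)$. Small Perron entries alone therefore do not make the problem exponentially sensitive.

## VI. CONCLUSIONS

For deterministic anonymous agents on a fixed digraph, the polytope (2) determines the attainable accuracy within a factor of two, and a scalar event-triggered estimator achieves that accuracy. The sensitivity to out-degree errors is governed by the Cesàro mixing time. Under sum reception, it cannot be removed by any algorithm that is exact on networks of every size. With at most $\bar N$ agents and weights at least one, intervals of length of order $\bar N^{-2}$ are necessary and sufficient for exactness. It remains open whether dynamics as simple as (5) can remove the factor of two, and what the corresponding limits are on time-varying digraphs.
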